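# Pointwise Double and Multiple Robustness for the Semi-Supervised Mean: Minimax Rates under MAR Labeling with Decaying Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised inference with selection bias, only about $n$ of $N$ units are labeled. The double robust representation of the mean remains valid if, at each covariate value, either the outcome model or the propensity score (PS) model is correct. Both models may then be wrong globally, and the usual estimators are inconsistent. We determine what this pointwise robustness is worth when the covariate takes $d$ values and nothing is known about which model holds where. With one model of each kind, the minimax rate for all $n,N,d$ is, up to constants and truncation at one,
$$
\frac1{\sqrt n}+\min\Big\{\frac{d^{5/7}}{n},\frac{d^{1/2}}{n^{3/4}}\Big\}+\frac{d^{2/3}(d\wedge N)^{1/6}}{\sqrt{nN}} .
$$
Thus root-$n$ estimation is possible exactly when $d\lesssim n^{7/10}\wedge N^{3/5}$, and consistency exactly when $d\ll n^{3/2}\wedge n^{3/4}N^{1/2}$. With $K\ge2$ PS models and enough unlabeled data, the rate is $n^{-1/2}+d^{2K/(2K+1)}/n$. This polynomial gain over the model-free rate is specific to decaying overlap and disappears when $N\asymp n$. A second outcome model removes the polynomial gain for every $N$. Our estimator combines within-cell $U$-statistics through a min–max rule. It is asymptotically normal below the root-$n$ thresholds, and we give confidence intervals.

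## 1 Introduction

Semi-supervised (SS) data contain many covariate vectors and few responses. We write them as $N$ i.i.d. copies of $Z=(R,RY,X)$, where $R\in\{0,1\}$ records whether $Y$ is observed. The target is $\theta_0:=\mathbb E(Y)$.

Zhang, Chakrabortty and Bradic [17], hereafter ZCB, studied this problem with labels missing at random (MAR) and a PS $\pi_N(x):=\mathbb P(R=1\mid X=x)$ that tends to zero with $N$. Let $m(x):=\mathbb E(Y\mid X=x)$. Their double robust SS (DRSS) estimator rests on the following identity for working functions $\mu$ and $e$:
$$
\mathbb E\Big[\mu(X)+\frac{R\{Y-\mu(X)\}}{e(X)}\Big]-\theta_0
=\mathbb E\Big[\Big\{1-\frac{\pi_N(X)}{e(X)}\Big\}\{\mu(X)-m(X)\}\Big]. \tag{1.1}
$$

In the last remark of their Section 3.2, prompted by a referee, ZCB observe that (1.1) vanishes if $\mu=m$ on part of the covariate space and $e=\pi_N$ on the rest. Their theory, however, requires one model to be correct everywhere. We call the weaker condition *pointwise double robustness*. It is natural when $X$ describes many clinics or patient profiles. Some follow the labeling protocol but have unusual outcomes, while others have typical outcomes but depart from the protocol.

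We ask how accurately $\theta_0$ can be estimated under this condition when labels are rare, and what the unlabeled data contribute. Since ZCB propose three different PS models, we also allow any one of several models to be the correct one at each point.

**Subtleties.** Identity (1.1) concerns fixed functions, and fitted models need not converge to suitable ones. Let $X$ be uniform on two points, with $m=(0,1)$ and $\pi_N=\bar\pi\cdot(1/2,3/2)$, and use intercept-only working models. The condition holds with $\mu\equiv0$ and $e\equiv3\bar\pi/2$. Yet the DRSS estimator with least squares and maximum likelihood fits converges to $3/4$, whereas $\theta_0=1/2$.

One must therefore find parameters that are correct only on unknown sets. The condition says that a product of two conditional means vanishes, so checking it takes several labeled units with the same covariate value. Under decaying overlap such coincidences are rare, and their frequency determines the rates.

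### 1.1 Related Literature

Double robust estimation [12, 1] requires one of two models to hold globally. Multiply robust estimation [6] requires one of several to hold globally. The model doubly robust estimators for decaying overlap in [18] also need a globally correct model. Estimation when both models fail is studied in [9, 14], without a pointwise restriction of the present kind. We know of no published minimax analysis under such a restriction.

The closest rates concern discrete covariates with no working models. Under positivity, Zeng, Balakrishnan, Han and Kennedy [16] show that the standard estimators have error $O(n^{-1/2}+d/n)$. They prove the lower bound $n^{-1/2}+d/(n\log n)$ for $d\lesssim n\log n$, and obtain faster rates under effect homogeneity, a different restriction involving two treatment arms. Tan and Syrgkanis [13] report an estimator attaining that lower bound. The model-free thresholds under positivity are therefore $\sqrt n\log n$ for root-$n$ estimation and $n\log n$ for consistency.

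Several of our tools have well-known precedents. Bias correction by higher-order $U$-statistics is developed in [11]. Linear functionals on unions of convex sets are estimated through pairwise comparisons in [3, 7], and our min–max rule follows that idea. Moment-matching lower bounds appear in [10, 19]. Hiding light cells among heavy ones is a device from closeness testing [2, 5]. The new ingredients are the polynomials of Lemma 2.1 and the priors showing that their degrees govern the rates.

### 1.2 Our Contributions

**An estimator with pointwise robustness.** We construct an estimator that never decides which model holds at which point. We bound the remainder in its linear expansion and derive confidence intervals (Theorems 3.1 and 3.2).

**The minimax rate under decaying overlap.** For one outcome model and one PS model, we find the rate up to constants for all $n,N,d$ (Theorem 4.1). One of its terms quantifies the value of the unlabeled data.

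**The cost of further models.** Adding PS models weakens the rate gradually, whereas a second outcome model removes the whole polynomial gain (Theorems 4.2 and 4.3). The resulting thresholds for $d$ are as follows.

| Outcome models | PS models | Root-$n$ estimation | Consistency |
|---|---|---|---|
| $1$ | $1$ | $n^{7/10}\wedge N^{3/5}$ | $n^{3/2}\wedge n^{3/4}N^{1/2}$ |
| $1$ | $K\ge2$, when $N\ge n^{1+1/(2K)}$ | $n^{1/2+1/(4K)}$ | $n^{1+1/(2K)}$ |
| $\ge2$ | any fixed number | $n^{1/2+o(1)}$ | $n^{1+o(1)}$ |

### 1.3 Organization

Section 2 defines the model and the polynomial representations. Section 3 presents the estimator and inference, and Section 4 the minimax rates. Section 5 discusses limitations. The remaining proofs are in Appendix A.

### 1.4 Notation

We write $D:=d\wedge N$. A uniformly bounded function class is of *VC type* with constants $(A,V)$ if, for every probability measure $\mathbb Q$ and every $\epsilon\in(0,1]$, it is covered by at most $(A/\epsilon)^V$ balls of radius $\epsilon$ in $L_2(\mathbb Q)$. Combining finitely many such classes pointwise through uniformly Lipschitz maps, with bounded result, preserves this property.

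The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\Lambda,J,K,A,V)$ defined below, unless stated otherwise. We write $\bar{\mathbb E}$ for expectation given $X_1,\dots,X_N$.

## 2 Problem setup

The covariate takes values in $\mathcal X=\{x_1,\dots,x_d\}\subset\mathbb R^p$, whose points we call *cells*. Its distribution is arbitrary and unknown.

**Assumption 2.1 (MAR labeling with decaying overlap).** We have $R\perp Y\mid X$ and $|Y|\le1$. For a known constant $\Lambda>1$ and a known level $\bar\pi=\bar\pi_N\in(0,1/\Lambda]$,
$$
\pi_N(x)=\bar\pi\lambda(x),\qquad \Lambda^{-1}\le\lambda(x)\le\Lambda,\qquad n:=N\bar\pi\ge1 .
$$

The level $\bar\pi$ need only have the order of $\mathbb P(R=1)$. Relative overlap conditions of this kind appear in [8] and in Section 5 of ZCB. Here ZCB's effective sample size $Na_N$, where $a_N^{-1}=\mathbb E\{\pi_N^{-1}(X)\}$, is of order $n$.

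We have $J\ge1$ outcome models $\mathcal M_1,\dots,\mathcal M_J$ of functions $\mathcal X\to[-1,1]$. We also have $K\ge1$ models $\mathcal E_1,\dots,\mathcal E_K$ for $\lambda$, consisting of functions $\mathcal X\to[\Lambda^{-1},\Lambda]$.

**Assumption 2.2 (Working models).**

(a) Each working model, and the class $\{1(\mu'>\mu):\mu,\mu'\in\mathcal M_1\}$, is of VC type with constants $(A,V)$.

(b) Each $\mathcal M_i$ contains the constants in $(-1,1)$, and each $\mathcal E_k$ contains the constants in $(\Lambda^{-1},\Lambda)$.

Part (a) is used only for upper bounds, and part (b) only for lower bounds.

**Example 2.1.** For fixed $p$, the assumption holds for the linear outcome model and ZCB's offset logistic model $\operatorname{logit}\pi_N(x)=\log\bar\pi+(1,x^T)\gamma$, after rescaling and clipping to the stated ranges. These are monotone transforms of linear classes [15, Section 2.6], and $\{\mu'>\mu\}$ is an intersection of three half-spaces. It also holds for their constant PS model. Clipping preserves correctness at a point.

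Let $\mathcal P_{J,K}$ be the set of laws satisfying Assumption 2.1 for which some $\mu_i\in\mathcal M_i$ and $\ell_k\in\mathcal E_k$ obey
$$
\prod_{i=1}^J\{m(x)-\mu_i(x)\}\prod_{k=1}^K\{\lambda(x)-\ell_k(x)\}=0\qquad\text{for all }x\in\mathcal X. \tag{2.1}
$$
Which factor vanishes may depend arbitrarily on $x$. We study the minimax risk
$$
\mathcal R_{J,K}:=\inf_{\tilde\theta}\ \sup_{\mathbb P\in\mathcal P_{J,K}}\mathbb E|\tilde\theta-\theta_0| .
$$

**Preliminaries: polynomial representations.** Let $J=1$ and fix a cell, suppressing $x$. Within it, $R/\bar\pi$ and $RY/\bar\pi$ have means $\lambda$ and $y:=\lambda m$. Polynomials in $(\lambda,y)$ can thus be estimated without bias, but $m=y/\lambda$ is not a polynomial.

For a candidate $h=(\mu,\ell_1,\dots,\ell_K)\in\mathcal H:=\mathcal M_1\times\mathcal E_1\times\dots\times\mathcal E_K$, put
$$
U_h:=\prod_{k=1}^K(1-\lambda/\ell_k),\qquad B_h:=(m-\mu)U_h .
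$$
Condition (2.1) says that $B_{h_0}=0$ in every cell for some $h_0\in\mathcal H$. Given a second candidate $h'$ with outcome component $\mu'$, define
$$
\begin{aligned}
P_h&:=m-B_h,\\
Q_{h,h'}&:=\lambda B_h(B_h-B_{h'}),\\
S_{h,h'}&:=m+(m-\mu)U_h^2U_{h'}^2\{\Lambda\lambda\,1(\mu'>\mu)-1\}.
\end{aligned}
$$

**Lemma 2.1.** *The functions $P_h$, $Q_{h,h'}$ and $S_{h,h'}$ are polynomials in $(\lambda,y)$ of degrees at most $K$, $2K+1$ and $4K+1$, respectively. Moreover:*

*(a) If $B_h=0$, then $P_h=S_{h,h'}=m$ and $Q_{h,h'}=0$.*

*(b) If $B_{h'}=0$, then $Q_{h,h'}=\lambda B_h^2$ and $S_{h,h'}\ge m$.*

*Proof.* Let $v:=y-\mu\lambda$ and $W:=U_hU_{h'}$. Both $1-U_h$ and $1-W^2$ vanish at $\lambda=0$, so they are divisible by $\lambda$. The degree claims follow from
$$
P_h=\mu+v\frac{1-U_h}{\lambda},\qquad Q_{h,h'}=vU_h(P_{h'}-P_h),\qquad
S_{h,h'}=\mu+v\frac{1-W^2}{\lambda}+\Lambda1(\mu'>\mu)vW^2. \tag{2.2}
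$$
Part (a) and the first claim of (b) are immediate. If $B_{h'}=0$, then either $W=0$ or $m=\mu'$. In the first case $S_{h,h'}=m$. In the second, $(\mu'-\mu)\{\Lambda\lambda1(\mu'>\mu)-1\}\ge0$ because $\Lambda\lambda\ge1$. ∎

For $K=1$, $P_h$ is the double robust representation in (1.1), and $-B_h$ is its bias in the cell. The cubic $Q_{h,h'}$ lets a correct candidate $h'$ measure the squared bias of $h$. The quintic $S_{h,h'}$ is exact when $h$ is correct, and can only overestimate when $h'$ is correct.

## 3 Semi-supervised inference under pointwise robustness

In this section $J=1$, $r:=2K+1$ and $s:=4K+1$.

### 3.1 Known working parameters

Let $N_j$ be the number of units in cell $j$, labeled or not. Set
$$
\nu_j:=\bar\pi N_j,\qquad w_j:=N_j/N=\nu_j/n .
$$
Given the covariates, cell $j$ has of order $\nu_j$ labels on average. Unless stated otherwise, sums over $j$ run over occupied cells. For $1\le k\le N_j$ and $0\le q\le k$, define
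$$
\widehat U_{j,k,q}:=\frac{(N_j-k)!}{N_j!\,\bar\pi^k}\sum R_{i_1}\cdots R_{i_k}Y_{i_1}\cdots Y_{i_q},
$$
where the sum is over ordered $k$-tuples of distinct units in cell $j$. Its conditional mean is $\lambda^{k-q}y^q$ evaluated at $x_j$.

Replacing each monomial in (2.2) by this statistic gives conditionally unbiased estimates $\widehat P_j(h)$, $\widehat Q_j(h,h')$ and $\widehat S_j(h,h')$, whenever $N_j$ is at least the degree. If $K=1$ and $h_0$ were known, $\sum_jw_j\widehat P_j(h_0)$ would be the usual double robust estimator.

### 3.2 Unknown working parameters and the general estimator

Let $L:=sd^{1/3}$, and let $\bar Y_j$ be the mean of the labeled responses in cell $j$, or zero if there are none. With $\nu_0$ and $\omega_j$ specified below, define
$$
T_j(h,h'):=\begin{cases}
\bar Y_j, & \nu_j\ge L\quad(\textit{large}\text{ cells}),\\
\widehat S_j(h,h'), & N_j\ge s,\ \nu_0\le\nu_j<L\quad(\textit{medium}\text{ cells}),\\
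\widehat P_j(h)+\omega_j\widehat Q_j(h,h'), & \text{otherwise}\quad(\textit{small}\text{ cells}).
\end{cases}
$$

- For $K=1$, let $\tau:=d^{3/14}\wedge n^{1/4}$, $\nu_0:=\tau^{-2/3}$ and $\omega:=\bar\pi d^{2/3}D^{-1/3}$. Take $\omega_j:=\tau\nu_j^{1/2}$ if $N_j\ge5$, and $\omega_j:=\omega$ if $N_j=3$. Otherwise take $\omega_j:=0$, so that $\widehat Q_j$ is not needed.
- For $K\ge2$, let $\nu_0:=1$ and $\omega_j:=d^{1/r}\nu_j$. A small cell with $N_j<s$ or $\omega_j<1$ is *discarded*, meaning that we set $T_j:=0$ instead.

The proposed estimator is
$$
\widehat\theta:=\inf_{h\in\mathcal H}\ \sup_{h'\in\mathcal H}\ \sum_jw_jT_j(h,h'). \tag{3.1}
$$
Given the counts, it is a Lipschitz function of finitely many statistics, so it is measurable. Its remainder involves the rates
$$
\alpha_1:=\min\Big\{\frac{d^{5/7}}n,\frac{d^{1/2}}{n^{3/4}}\Big\}=\frac{\tau\sqrt d}{n},\qquad
\beta_1:=\frac{d^{2/3}D^{1/6}}{\sqrt{nN}},
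$$
$$
\alpha_K:=\frac{d^{2K/(2K+1)}}n,\qquad \beta_K:=\frac dN\qquad(K\ge2).
$$
Finally, let
$$
\psi(Z):=m(X)+\frac{R\{Y-m(X)\}}{\pi_N(X)}-\theta_0,\qquad V_N:=\mathbb E\psi^2(Z)\lesssim\bar\pi^{-1}.
$$

**Theorem 3.1.** *Let Assumption 2.2(a) hold and suppose that $\alpha_K\le1$. For every $\mathbb P\in\mathcal P_{1,K}$,*
$$
\widehat\theta-\theta_0=\frac1N\sum_{i=1}^N\psi(Z_i)+\Delta_N,\qquad \mathbb E|\Delta_N|\le C(\alpha_K+\beta_K).
$$
*In particular, $\mathbb E|\widehat\theta-\theta_0|\lesssim n^{-1/2}+\alpha_K+\beta_K$.*

**Remark 3.1 (The min–max rule).** With $h=h_0$, the polynomial statistics are unbiased for every $h'$, which bounds $\widehat\theta$ from above. For any other $h$, the choice $h'=h_0$ limits the downward bias, which bounds $\widehat\theta$ from below. Neither $h_0$ nor the regions of correctness need be identifiable, and no separation condition is used.

### 3.3 Asymptotic variance estimation

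Let $k_j$ be the number of labels in cell $j$, and set $\widehat\pi_j:=\max(k_j/N_j,\bar\pi/\Lambda)$. For a unit $i$ in a large cell $j$, put
$$
\widehat\psi_i:=\bar Y_j+R_i(Y_i-\bar Y_j)/\widehat\pi_j-\widehat\theta .
$$
Put $\widehat\psi_i:=0$ for all other units, and let $\widehat V_N:=N^{-1}\sum_i\widehat\psi_i^2$.

**Theorem 3.2.** *Let Assumption 2.2(a) hold. Consider a sequence of laws in $\mathcal P_{1,K}$ such that $n\to\infty$, $\alpha_K+\beta_K=o(n^{-1/2})$, and $\mathbb E\operatorname{Var}(Y\mid X)$ is bounded away from zero. Then $V_N\asymp\bar\pi^{-1}$, $\widehat V_N/V_N\to1$ in probability, and*
$$
(N/\widehat V_N)^{1/2}(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,1).
$$

Hence $\widehat\theta\pm z_{1-a/2}(\widehat V_N/N)^{1/2}$ has asymptotic coverage $1-a$. For $K=1$, the rate condition is $d=o(n^{7/10}\wedge N^{3/5})$. The function $\psi$ is the influence function that ZCB obtain when both models are correct everywhere.

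## 4 Minimax rates

Assumption 2.2 is in force throughout this section.

### 4.1 One outcome model and one PS model

**Theorem 4.1.** *For all $n,N,d$,*
$$
\mathcal R_{1,1}\asymp1\wedge\Big[\frac1{\sqrt n}+\min\Big\{\frac{d^{5/7}}n,\frac{d^{1/2}}{n^{3/4}}\Big\}+\frac{d^{2/3}(d\wedge N)^{1/6}}{\sqrt{nN}}\Big].
$$
*Consequently, as $n\to\infty$, $\mathcal R_{1,1}=O(n^{-1/2})$ if and only if $d=O(n^{7/10}\wedge N^{3/5})$, and $\mathcal R_{1,1}\to0$ if and only if $d=o(n^{3/2}\wedge n^{3/4}N^{1/2})$.*

**Remark 4.1 (Origin of the exponents).** Suppose that $d$ cells each have $\nu\le1$ labels on average, and that their outcome means are perturbed by an amount of order $\delta$. This moves $\theta_0$ by about $d\nu\delta/n$. The least favorable perturbation shows up at order $\delta^2$ in triples of labels, and at order $\delta$ only in quintuples. It is undetectable when $d\nu^3\delta^4$ and $d\nu^5\delta^2$ are small. Balancing these gives $\nu\asymp\delta\asymp d^{-1/7}$ and the rate $d^{5/7}/n$. For $d\ge n^{7/6}$, the constraint $d\nu\le n$ binds and the rate becomes $d^{1/2}/n^{3/4}$.

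**Remark 4.2 (The value of unlabeled data).** The effective sample size $Na_N\asymp n$ no longer determines the rate by itself. When $N\asymp n$, the two thresholds are $n^{3/5}$ and $n^{5/4}$, already polynomially larger than the model-free ones. Unlabeled data raise the first to $n^{7/10}$, reached at $N\asymp n^{7/6}$. They raise the second to $n^{3/2}$, reached at $N\asymp n^{3/2}$.

### 4.2 Several PS models

**Theorem 4.2.** *For $K\ge2$,*
$$
\Big\{1\wedge\Big(\frac1{\sqrt n}+\frac{d^{2K/(2K+1)}}n\Big)\Big\}+\frac{D}{N\log^2(eD)}
\ \lesssim\ \mathcal R_{1,K}\ \lesssim\ 1\wedge\Big(\frac1{\sqrt n}+\frac{d^{2K/(2K+1)}}n+\frac dN\Big).
$$
*In particular, if $N\ge nd^{1/(2K+1)}$ or $N\ge n^{1+1/(2K)}$, then*
$$
\mathcal R_{1,K}\asymp1\wedge\big(n^{-1/2}+d^{2K/(2K+1)}/n\big).
$$

**Remark 4.3 (Necessity of decaying overlap).** If $N\asymp n$ and $d\le n$, the risk is $n^{-1/2}+d/n$ up to logarithms, as it is with no working models. With two or more PS models, a polynomial gain therefore requires a labeling fraction that decays polynomially.

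### 4.3 Several outcome models

**Theorem 4.3.** *Let $J\ge2$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $n,N,d$,*
$$
c_\varepsilon\big\{1\wedge(n^{-1/2}+d^{1-\varepsilon}/n)\big\}\le\mathcal R_{J,K}\le C\big\{1\wedge(n^{-1/2}+d/n)\big\}.
$$
*The upper bound holds under Assumption 2.1 alone.*

**Remark 4.4 (Asymmetry of the two nuisance models).** In the $(\lambda,y)$ plane, each PS model is a vertical line and each outcome model is a line through the origin. On $K$ vertical lines together with one line through the origin, $y/\lambda$ agrees with the polynomial $P_h$. On two lines through the origin it agrees with no polynomial, because the polynomial would need two different values at the origin.

## 5 Discussion

Pointwise robustness can be exploited without any restriction on the regions where each model holds, and even when there are polynomially more cells than labels. Some restriction is unavoidable: by Theorem 4.1, no estimator is uniformly consistent once $d\gtrsim n^{3/2}$.

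Two gaps remain. Theorem 4.2 has a logarithmic gap when unlabeled data are scarce, and Theorem 4.3 determines only the exponent of $d$. The estimator uses $d$, $\Lambda$ and the order of the labeling fraction. We have not studied the computation of (3.1), which is nonconvex in general. It would also be useful to relax bounded relative overlap to the sub-Gaussian offset models allowed by ZCB.

## Appendix A: Proofs of main results

Write $m_j$, $\lambda_j$ and $B_j(h)$ for values at $x_j$. Given the covariates, different cells are independent. Define
$$
\kappa_j:=\nu_j\lambda_j,\qquad \zeta_j:=\kappa_j^{-1}\sum_{i:X_i=x_j}R_i(Y_i-m_j).
$$
Then
$$
\theta_0+\frac1N\sum_i\psi(Z_i)=\sum_jw_j(m_j+\zeta_j),\qquad \bar{\mathbb E}\zeta_j=0,\qquad \bar{\mathbb E}\zeta_j^2\le\Lambda/\nu_j. \tag{A.1}
$$

### A.1 Auxiliary lemmas

**Lemma A.1.** *If $\mathcal F$ is of VC type and $\xi_1,\dots,\xi_d$ are independent and centered, then*
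$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{j=1}^df(x_j)\xi_j\Big|\lesssim\Big(\sum_{j=1}^d\mathbb E\xi_j^2\Big)^{1/2}.
$$

*Proof.* Symmetrize with independent signs and condition on $\xi$. The resulting process is sub-Gaussian for the metric $\|\xi\|_2\|f-f'\|_{L_2(\mathbb Q)}$, where $\mathbb Q(x_j)\propto\xi_j^2$. Dudley's entropy bound [15, Corollary 2.2.8] bounds its expected supremum by $C\|\xi\|_2$. Jensen's inequality completes the proof. ∎

**Lemma A.2.** *(a) For $k\le N_j\wedge(4K+1)$, the conditional variance of $\widehat U_{j,k,q}$ is at most $C(\nu_j^{-1}+\nu_j^{-k})$.*

*(b) For any set $I$ of occupied cells determined by the covariates,*
$$
\bar{\mathbb E}\Big|\sum_{j\in I}w_j(\bar Y_j-m_j-\zeta_j)\Big|\le\frac{C\sqrt d}n+\frac1n\sum_{j\in I}\nu_je^{-\nu_j/\Lambda}.
$$

*Proof.* (a) Include the factor $\bar\pi^{-k}$ in the kernel. Disjoint tuples are independent. Tuples sharing $t\ge1$ units have covariance at most $2\Lambda^{2k}\bar\pi^{-t}$ in absolute value. They make up a fraction at most $\binom kt(k/N_j)^t$ of all pairs of tuples. The variance is thus at most $C\sum_{t=1}^k\nu_j^{-t}$.

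(b) We have
$$
\bar Y_j-m_j-\zeta_j=1(k_j>0)(1-k_j/\kappa_j)(\bar Y_j-m_j)-1(k_j=0)m_j .
$$
The first term is centered by MAR. Splitting at $k_j=\kappa_j/2$ and using Chernoff's bound, its second moment is at most
$$
\bar{\mathbb E}\frac{1(k_j>0)(1-k_j/\kappa_j)^2}{k_j}\le\frac2{\kappa_j^2}+e^{-\kappa_j/8}\le\frac C{\nu_j^2}.
$$
Since $w_j=\nu_j/n$, the weighted sum of these terms has variance at most $Cd/n^2$. For the second term, the conditional probability of $k_j=0$ is at most $e^{-\nu_j/\Lambda}$. ∎

The next lemma shows that the cells seen exactly three times control the bias from all cells seen at most four times.

**Lemma A.3.** *For $K=1$, let*
$$
\Phi_N:=\sup_{h\in\mathcal H}\sum_{j=1}^d\Big\{N_j1(N_j\le4)|B_j(h)|-\frac{3\omega}\Lambda1(N_j=3)B_j(h)^2\Big\}.
$$
*Then $\mathbb E\Phi_N\lesssim d\omega^{-1/2}+(1+\omega)\sqrt D\lesssim N\beta_1$.*

*Proof.* Extend the covariates to an infinite i.i.d. sequence, and let $\Phi_i$ be the same quantity computed from the first $i$. Let $N'\sim\mathrm{Poisson}(N)$ be independent of the sequence. The counts $N_j'$ in $\Phi_{N'}$ are independent Poisson variables with means $t_j:=N\mathbb P(X=x_j)$. They satisfy
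$$
\mathbb E\{N_j'1(N_j'\le4)\}\le Ct_je^{-t_j/3},\qquad \mathbb P(N_j'=3)=t_j^3e^{-t_j}/6 .
$$
As $B_j(h)$ is bounded, $B_j(h)^2\ge c|B_j(h)|^3$. With $z:=t_je^{-t_j/3}|B_j(h)|$, the $j$th summand therefore has mean at most
$$
Cz-c\omega z^3\le C'\omega^{-1/2}.
$$
The variables $N_j'1(N_j'\le4)$ and $1(N_j'=3)$ have variances at most $16(1\wedge t_j)$, and $\sum_j(1\wedge t_j)\le D$. The classes $\{|B_h|\}$ and $\{B_h^2\}$ are of VC type. Lemma A.1 gives $\mathbb E\Phi_{N'}\lesssim d\omega^{-1/2}+(1+\omega)\sqrt D$.

It remains to compare $\Phi_{N'}$ with $\Phi_N$. We have $|\Phi_{i+1}-\Phi_i|\le C(1+\omega)$, and this difference is zero unless the cell of $X_{i+1}$ contains at most five of the first $i+1$ points. By exchangeability, that event has probability at most $1\wedge5d/(i+1)$. Hence
$$
\mathbb E|\Phi_{N'}-\Phi_N|\lesssim(1+\omega)\Big\{\frac DN\,\mathbb E|N'-N|+N\,\mathbb P(N'<N/2)\Big\}\lesssim(1+\omega)\sqrt D .
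$$
Finally, $d\omega^{-1/2}=N\beta_1$, $\omega\sqrt D=\bar\pi^{3/2}N\beta_1$ and $\sqrt D\le N\beta_1$. ∎

For the lower bounds we take $Y\in\{-1,1\}$. An array $(t_j,\lambda_j,m_j)_{j\le d}$ with total intensity $T:=\sum_jt_j$ defines a law with $\mathbb P(X=x_j)=t_j/T$. In the associated *Poisson experiment*, cell $j$ receives an independent $\mathrm{Poisson}(t_j)$ number of units.

**Lemma A.4.** *Let $N\ge12$. Consider two priors on arrays that satisfy $T\ge2N$ and define laws in $\mathcal P_{J,K}$. Suppose that the two marginal laws of the Poisson experiment are within total variation distance $1/2$. Suppose also that $\theta_0\le\vartheta-\epsilon$ with probability at least $0.9$ under one prior, and $\theta_0\ge\vartheta+\epsilon$ with probability at least $0.9$ under the other. Then $\mathcal R_{J,K}\ge\epsilon/10$.*

*Proof.* Given the array and their total number, the randomly ordered units are i.i.d. There are fewer than $N$ of them with probability at most $e^{-N/4}<0.05$. Apply an estimator with maximal risk $\varrho$ to the first $N$ units and compare it with $\vartheta$. This test errs with probability at most $0.15+\varrho/\epsilon$ under each prior. The two error probabilities sum to at least $1/2$, so $\varrho\ge\epsilon/10$. ∎

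In the next two lemmas, $r\le s$ are general integers. Let $G_0,G_1$ be finitely supported laws of a pair $(\lambda,M)\in(\Lambda^{-1},\Lambda)\times\mathbb R$, with expectations $\mathbb E_0,\mathbb E_1$. We call them an *$(r,s)$-pair* for $\mathcal P_{J,K}$ if the following hold.

1. They have the same $\lambda$-marginal, and $\mathbb E_0M\ne\mathbb E_1M$.
2. We have $\mathbb E_0(\lambda^kM^q)=\mathbb E_1(\lambda^kM^q)$ whenever $1\le q\le k<r$, and whenever $q=1\le k<s$.
3. There is $\ell_*\in(\Lambda^{-1},\Lambda)$ such that, for all small $\delta>0$ and each $a\in\{0,1\}$, every array whose pairs $(\lambda_j,m_j/\delta)$ lie in $\operatorname{supp}G_a\cup\{(\ell_*,0)\}$ defines a law in $\mathcal P_{J,K}$.

**Lemma A.5.** *(a) The model $\mathcal P_{1,K}$ has a $(2K+1,4K+1)$-pair. (b) If $J\ge2$, then $\mathcal P_{J,K}$ has an $(r,r)$-pair for every $r\ge2$.*

*Proof.* Fix $u_1<\dots<u_s$ in $(\Lambda^{-1},\Lambda)$. Let $\sigma_i$ equal $\{u_i\prod_{i'\ne i}(u_i-u_{i'})\}^{-1}$ times a positive constant chosen so that $\sum_i|\sigma_i|=1$. Then $\sum_i\sigma_iu_i^k$ is proportional to the divided difference of order $s-1$ of $u\mapsto u^{k-1}$. Therefore
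$$
\sum_i\sigma_iu_i^k=0\quad(1\le k<s),\qquad \sum_i\sigma_i\ne0. \tag{A.2}
$$
Under both laws, let $\lambda=u_i$ with probability $|\sigma_i|$.

(b) Take $s=r$. Given $\lambda=u_i$, let $M=1(\sigma_i>0)$ under $G_1$ and $M=1(\sigma_i<0)$ under $G_0$. For $q\ge1$, the moments of $\lambda^kM^q$ differ by $\sum_i\sigma_iu_i^k$. So (A.2) gives properties 1 and 2. Property 3 holds with $\mu_1\equiv0$, $\mu_2\equiv\delta$ and $\ell_*=1$.

(a) Take $s=4K+1$, so that $\sigma_i>0$ exactly for odd $i$. Split the even indices into the interlacing sets
$$
I_0:=\{2,6,\dots,4K-2\},\qquad I_1:=\{4,8,\dots,4K\}.
$$
Under $G_a$, given $\lambda=u_i$, let $M=a$ if $i\notin I_a$. If $i\in I_a$, draw $M$ from a law whose moments $c_{i,q}$ are chosen below. Property 3 holds with $\mu\equiv a\delta$, the $K$ constant functions $u_i$ for $i\in I_a$, and $\ell_*=u_4$.

Set $c_{i,0}=1$. Set $c_{i,1}=2$ on $I_0$ and $c_{i,1}=-1$ on $I_1$. Then
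$$
\mathbb E_1(M\mid\lambda=u_i)-\mathbb E_0(M\mid\lambda=u_i)=\operatorname{sgn}\sigma_i\quad\text{for every }i .
$$
So (A.2) gives property 1 and the case $q=1$ of property 2. For $2\le q\le2K$, it suffices to solve
$$
\sum_{i\in I_0}|\sigma_i|u_i^kc_{i,q}-\sum_{i\in I_1}|\sigma_i|u_i^kc_{i,q}=\sum_{i\notin I_1}|\sigma_i|u_i^k,\qquad k=2,\dots,2K. \tag{A.3}
$$
This Vandermonde system has $2K-1$ independent equations in $2K$ unknowns, so it is solvable. For even $i$, consider the numbers
$$
u_i^{-2}\prod_{i'\text{ even},\,i'\ne i}(u_i-u_{i'})^{-1}.
$$
They alternate in sign and annihilate $u^2,\dots,u^{2K}$, again by divided differences. Since $I_0$ and $I_1$ interlace, the homogeneous version of (A.3) has a strictly positive solution. Thus (A.3) has solutions with all $c_{i,q}$ arbitrarily large.

Choose solutions successively for $q=2,\dots,2K$. At each even $q$, take them large enough that every Hankel matrix $(c_{i,a+b})_{0\le a,b\le q/2}$ is positive definite. A sequence $c_0=1,c_1,\dots,c_{2K}$ with positive definite Hankel matrix is the moment sequence of a finitely supported probability law on $\mathbb R$ [4]. This supplies the required conditional laws. ∎

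**Lemma A.6.** *Suppose that $\mathcal P_{J,K}$ has an $(r,s)$-pair. There are $c_0,C_0>0$, depending on the pair, with the following property. Let $d,N\ge C_0$, $0<\delta\le c_0$ and $0<t\le N/d$. Take either*

*(i) $t_*=t$ and $\eta=1/2$, or*

*(ii) $t_*=1\ge t$ and $\eta=D/(2d)$.*

*Put $\nu:=\bar\pi t^2/t_*$. If $\nu\le1$ and*
$$
(d/\eta)(\nu^r\delta^4+\nu^s\delta^2)\le c_0, \tag{A.4}
$$
*then $\mathcal R_{J,K}\ge c_0\,dt\delta/N$.*

*Proof.* Constants in this proof may depend on the pair. Give cell $d$ the parameters $(2N,\ell_*,0)$. Under prior $a$, draw the other cells independently. With probability $\eta$ a cell is $(t_*,\ell_*,0)$. Otherwise it is $(t,\lambda,\delta M)$ with $(\lambda,M)\sim G_a$. By property 3, all these arrays define laws in $\mathcal P_{J,K}$.

*Distance.* Let $f_z$ be the law of $(R,RY)$ for one unit with $z=(\lambda,m)$, and let $f_*$ correspond to $(\ell_*,0)$. Summing over the three possible outcomes gives
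$$
\sum\frac{f_zf_{z'}}{f_*}=1+\bar\pi\langle\phi(z),\phi(z')\rangle,\qquad
\phi(z):=\Big(\frac{\lambda-\ell_*}{\sqrt{\ell_*(1-\bar\pi\ell_*)}},\ \frac{\lambda m}{\sqrt{\ell_*}}\Big).
$$
Here $1-\bar\pi\ell_*\ge1-\ell_*/\Lambda>0$. Let $\gamma_k$ be the Euclidean norm of $(\mathbb E_1-\mathbb E_0)\phi(\lambda,\delta M)^{\otimes k}$. Each entry of $\phi^{\otimes k}$ is a multiple of $\delta^q(\lambda-\ell_*)^{k-q}\lambda^qM^q$. Properties 1 and 2 give
$$
\gamma_k=0\ \ (k<r),\qquad \gamma_k^2\le C^k\delta^4\ \ (k<s),\qquad \gamma_k^2\le C^k\delta^2\ \ (\text{all }k).
$$
For a cell with $i$ units, the binomial theorem yields
$$
\sum\frac{\{(\mathbb E_1-\mathbb E_0)f_z^{\otimes i}\}^2}{f_*^{\otimes i}}=\sum_k\binom ik\bar\pi^k\gamma_k^2 .
$$
Each marginal law of a cell dominates $\eta$ times the law generated by $(t_*,\ell_*,0)$. The $\chi^2$ divergence between the two marginal laws of a cell is therefore at most
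$$
\frac1\eta\sum_{i\ge0}e^{t_*-2t}\frac{(t^2/t_*)^i}{i!}\sum_k\binom ik\bar\pi^k\gamma_k^2
=\frac{e^{(t_*-t)^2/t_*}}\eta\sum_k\frac{\nu^k\gamma_k^2}{k!}
\le\frac C\eta(\nu^r\delta^4+\nu^s\delta^2).
$$
Kullback–Leibler divergence is at most $\chi^2$ divergence and adds over cells. By (A.4) and Pinsker's inequality, the total variation distance is at most $1/2$ when $c_0$ is small.

*Separation.* We have $\theta_0=\sum_jt_jm_j/T$. The law of $T$ is the same under both priors, with mean $\bar T\in[2N,4N]$. Its variance is zero in case (i) and at most $2N$ in case (ii). Put $u:=(d-1)(1-\eta)t\delta$. Under prior $a$, $\sum_jt_jm_j/u$ has mean $\mathbb E_aM$ and variance $O(1/d)$.

For large $C_0$, Chebyshev's inequality thus places $\bar T\theta_0/u$ within $|\mathbb E_1M-\mathbb E_0M|/4$ of $\mathbb E_aM$ with probability at least $0.9$. Lemma A.4 applies with $\epsilon\asymp u/\bar T\asymp dt\delta/N$. ∎

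### A.2 Proofs of the main statements

**Proof of Theorem 3.1.** We first note that
$$
d^{2/3}/n\le\alpha_K. \tag{A.5}
$$
This is clear for $K\ge2$. For $K=1$, the condition $\alpha_1\le1$ forces $d\le n^{3/2}$. Then $d^{2/3}/n\le(d^{2/3}/n)^{3/4}=d^{1/2}/n^{3/4}$, and also $d^{2/3}\le d^{5/7}$.

*Step 1: reduction.* Call a cell *active* if it is neither large nor discarded. Define
$$
\begin{aligned}
\theta^\circ&:=\sum_{\text{large}}w_j\bar Y_j+\sum_{\text{active}}w_jm_j,\\
\Xi&:=\sup_{h,h'}\Big|\sum_{\text{active}}w_j\{T_j(h,h')-\bar{\mathbb E}T_j(h,h')\}\Big|,\\
\Gamma&:=\sup_h\sum_{\text{small, active}}w_j\{|B_j(h)|-\omega_jB_j(h)^2/\Lambda\}.
\end{aligned}
$$
Let $h_0$ satisfy (2.1). Taking $h=h_0$ shows that $\Gamma\ge0$.

By Lemma 2.1(a), $\bar{\mathbb E}T_j(h_0,h')=m_j$ in every active cell and for every $h'$. Hence $\widehat\theta\le\theta^\circ+\Xi$.

By Lemma 2.1(b), $\bar{\mathbb E}T_j(h,h_0)\ge m_j$ in medium cells. In small active cells, $\bar{\mathbb E}T_j(h,h_0)=m_j-B_j(h)+\omega_j\lambda_jB_j(h)^2$. Choosing $h'=h_0$ for each $h$ gives $\widehat\theta\ge\theta^\circ-\Xi-\Gamma$. Thus
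$$
|\widehat\theta-\theta^\circ|\le\Xi+\Gamma. \tag{A.6}
$$

*Step 2: linearization of $\theta^\circ$.* By (A.1),
$$
\theta^\circ-\theta_0-\frac1N\sum_i\psi(Z_i)=\sum_{\text{large}}w_j(\bar Y_j-m_j-\zeta_j)-\sum_{\text{not large}}w_j\zeta_j-\sum_{\text{discarded}}w_jm_j .
$$
In large cells, $\nu_je^{-\nu_j/\Lambda}\le C/L$. By Lemma A.2(b), the first sum has mean absolute value $O(d^{2/3}/n)$. The second sum is centered, with conditional variance at most $\Lambda dL/n^2\lesssim d^{4/3}/n^2$. The third is present only for $K\ge2$, and is at most $sd/N+d^{1-1/r}/n$ in absolute value. By (A.5), all three are $O(\alpha_K+\beta_K)$ in mean.

*Step 3: the noise term.* By (2.2), the coefficients of $P$, $Q$ and $S$ are polynomials in $\mu,\mu',1/\ell_k,1/\ell_k'$ and $1(\mu'>\mu)$. Each coefficient, as a function of $x$ indexed by $(h,h')$, therefore forms a class of VC type.

Condition on the covariates. Apply Lemma A.1 separately to each monomial of each polynomial, with $\xi_j$ equal to $w_j$ or $w_j\omega_j$ times the centered $U$-statistic. Together with Lemma A.2(a), this gives
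$$
(n\bar{\mathbb E}\Xi)^2\lesssim\sum_{\text{medium}}(\nu_j+\nu_j^{2-s})+\sum_{\text{small, active}}\big\{\nu_j+\nu_j^{2-K}+\omega_j^2(\nu_j+\nu_j^{2-r})\big\}. \tag{A.7}
$$
The terms $\nu_j$ sum to at most $dL\lesssim d^{4/3}$.

Let $K=1$, so that $\nu_j^{2-K}=\nu_j$. The remaining terms of (A.7) are bounded as follows.

- In a medium cell, $\nu_j^{-3}\le\tau^2$.
- In a small cell with $N_j\ge5$, we have $\nu_j\le1$ and $\omega_j^2(\nu_j+\nu_j^{-1})\le2\tau^2$.
- Each of the at most $D$ cells with $N_j=3$ contributes $O(\omega^2/\bar\pi)$.

These add up to $O(d\tau^2+D\omega^2/\bar\pi)=O\{(n\alpha_1)^2+(n\beta_1)^2\}$.

Let $K\ge2$. In a medium cell, $\nu_j^{2-s}\le1$. In a small active cell, $d^{-1/r}\le\nu_j<1$ and $\omega_j\ge1$. As $r\ge5$, its contribution is at most a constant times
$$
\omega_j^2\nu_j^{2-r}=d^{2/r}\nu_j^{4-r}\le d^{1-2/r}.
$$
These contributions sum to $O\{(n\alpha_K)^2\}$. In both cases, $\mathbb E\Xi\lesssim\alpha_K+\beta_K$.

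*Step 4: the bias term.* If $\omega_j>0$, then $|B|-\omega_jB^2/\Lambda\le\Lambda/(4\omega_j)$ for every real $B$. For $K\ge2$, we have $w_j/\omega_j=d^{-1/r}/n$, so $\Gamma\lesssim\alpha_K$.

For $K=1$, separate the cells with $N_j\le4$ to obtain
$$
\Gamma\le\frac{\Phi_N}N+\frac{\Lambda}{4\tau n}\sum_{\text{small},\,N_j\ge5}\nu_j^{1/2}.
$$
If $\tau=d^{3/14}$, the last sum is at most $d\nu_0^{1/2}=d^{13/14}=\tau^2\sqrt d$. If $\tau=n^{1/4}$, it is at most $\sqrt{dn}=\tau^2\sqrt d$ by the Cauchy–Schwarz inequality. With Lemma A.3, we get $\mathbb E\Gamma\lesssim\alpha_1+\beta_1$.

Combining Steps 2–4 with (A.6) proves the expansion. The risk bound follows from $V_N/N\lesssim1/n$. ∎

**Proof of Theorem 3.2.** We have $V_N\ge\mathbb E\{\operatorname{Var}(Y\mid X)/\pi_N(X)\}\gtrsim\bar\pi^{-1}$. Also $|\psi|/\sqrt{NV_N}\lesssim n^{-1/2}$, so the Lindeberg condition holds. By Theorem 3.1 and Slutsky's lemma, it suffices to prove that
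$$
\frac{\bar\pi}N\sum_i\{\widehat\psi_i-\psi(Z_i)\}^2=o_p(1). \tag{A.8}
$$
Indeed, (A.8), the triangle inequality and Chebyshev's inequality for $N^{-1}\sum_i\psi^2(Z_i)$ give $\widehat V_N/V_N\to1$.

Cells that are not large contribute at most $CdL/n\lesssim d^{4/3}/n$ to (A.8) in expectation. This tends to zero by (A.5).

For a large cell, put $\chi_j:=|\bar Y_j-m_j|+(1\wedge|k_j/\kappa_j-1|)\le3$. Its units satisfy
$$
|\widehat\psi_i-\psi(Z_i)|\le C(1+R_i/\bar\pi)\chi_j+|\widehat\theta-\theta_0|.
$$
Since $\bar{\mathbb E}(\bar Y_j-m_j)^2\le2\bar{\mathbb E}(k_j+1)^{-1}\le2/\kappa_j$, we have $\bar{\mathbb E}\chi_j^4\le9\bar{\mathbb E}\chi_j^2\lesssim1/\nu_j$.

Apart from a term $2(\widehat\theta-\theta_0)^2=o_p(1)$, the large cells contribute at most $C\sum_jw_j(1+k_j/\nu_j)\chi_j^2$ to (A.8). By the Cauchy–Schwarz inequality, the conditional mean of this sum is at most
$$
C\sum_jw_j\nu_j^{-1/2}\le C\sqrt{d/n}\to0. \qquad\text{∎}
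$$

**Two lower bounds used in all remaining proofs.** Compare $m\equiv0$ with $m\equiv cn^{-1/2}$, taking $\lambda\equiv1$. Both laws belong to $\mathcal P_{J,K}$, and the Kullback–Leibler divergence between the samples is $O(c^2)$. The two-point method gives
$$
\mathcal R_{J,K}\gtrsim n^{-1/2}. \tag{A.9}
$$
If $d$ or $N$ is bounded by a constant, every lower bound claimed in Section 4 is $O(n^{-1/2})$. We may therefore assume that both are large.

In case (i) of Lemma A.6, the constraints on $t$ amount to $\nu\le1\wedge(n/d)$, and the conclusion reads $\mathcal R_{J,K}\gtrsim d\nu\delta/n$. Take $\nu=d^{-1/r}\wedge(n/d)$ and a small constant $\delta$. Then (A.4) holds. So any $(r,s)$-pair gives, with a constant depending on the pair,
$$
\mathcal R_{J,K}\gtrsim1\wedge(d^{1-1/r}/n). \tag{A.10}
$$

**Proof of Theorem 4.1.** For the upper bound, use $\widehat\theta$ if $\alpha_1+\beta_1\le1$, and the estimator $0$ otherwise. For the lower bound, use the $(3,5)$-pair of Lemma A.5(a). By (A.9), it suffices to obtain $1\wedge\alpha_1$ and $1\wedge\beta_1$.

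*The term $\alpha_1$.* Apply case (i) of Lemma A.6, with $c$ a small constant.

- If $d\le n^{7/6}$, take $\nu=d^{-1/7}\le n/d$ and $\delta=cd^{-1/7}$. Then $d\nu^3\delta^4=c^4$ and $d\nu^5\delta^2=c^2$. The bound is of order $d^{5/7}/n$.
- If $n^{7/6}<d\le n^{3/2}$, take $\nu=n/d$ and $\delta=cd^{1/2}n^{-3/4}$. Then $d\nu^3\delta^4=c^4$ and $d\nu^5\delta^2=c^2n^{7/2}/d^3\le c^2$. The bound is of order $d^{1/2}/n^{3/4}$.
- If $d>n^{3/2}$, then (A.10) gives a constant.

*The term $\beta_1$.* Apply case (ii) with a small constant $\delta$ and
$$
t=\min\{1,\ N/d,\ D^{1/6}d^{-1/3}\bar\pi^{-1/2}\}.
$$
Then $\nu=\bar\pi t^2\le1$ and $(d/\eta)\nu^3=2d^2\bar\pi^3t^6/D\le2$, so (A.4) holds. We obtain
$$
\mathcal R_{1,1}\gtrsim\min\{d/N,1,\beta_1\}.
$$
This suffices unless $d/N<1\wedge\beta_1$. In that case $D=d$ and $d\bar\pi^3<1$. Hence $\beta_1=d^{5/6}\bar\pi^{1/2}/n\le d^{2/3}/n$, and (A.10) gives the required bound.

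*The thresholds.* The conditions $\alpha_1\lesssim n^{-1/2}$ and $\beta_1\lesssim n^{-1/2}$ are equivalent to $d\lesssim n^{7/10}$ and $d\lesssim N^{3/5}$, respectively. Next, $\alpha_1\to0$ is equivalent to $d=o(n^{3/2})$, and $\beta_1\to0$ is equivalent to
$$
d=o\{(nN)^{3/5}\vee n^{3/4}N^{1/2}\}.
$$
The first entry of this maximum is the larger only when $N\ge n^{3/2}$, in which case both entries are at least $n^{3/2}$. This gives the stated condition. ∎

**Proof of Theorem 4.2.** The upper bound follows from Theorem 3.1 and the estimator $0$. The lower bound $1\wedge(n^{-1/2}+\alpha_K)$ follows from (A.9), (A.10) and Lemma A.5(a). Under either condition on $N$, we have $d/N\le\alpha_K$ or $\alpha_K\ge1$, which proves the last claim. It remains to obtain the term $D/\{N\log^2(eD)\}$.

Let $b:=\log(eD)$ and $k_0:=\lceil20b\rceil$. By the Markov brothers' inequality, a polynomial $f$ of degree at most $k_0$ satisfies $|f'(0)|\le(2k_0^2/b)\sup_{[0,b]}|f|$. So the function $t$ is at uniform distance at least $b/(2k_0^2)$ from the span of $t^2,\dots,t^{k_0}$. The Hahn–Banach and Riesz theorems give a signed measure $\rho$ on $[0,b]$, of total variation one, such that
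$$
\int t^i\,d\rho=0\quad(2\le i\le k_0),\qquad \int t\,d\rho\gtrsim1/b .
$$
Fix constants $\ell_1<\ell_2$ in $(\Lambda^{-1},\Lambda)$. Let $\rho'$ put mass $\ell_2/(\ell_1+\ell_2)$ at $\ell_1$ and mass $-\ell_1/(\ell_1+\ell_2)$ at $\ell_2$. Then $\int\lambda\,d\rho'=0$ and $\int d\rho'>0$. Set $\sigma:=\rho\otimes\rho'$.

For each of $d':=\lfloor D/(2b)\rfloor$ cells, independently draw $(t,\lambda)\sim|\sigma|$. Let $m=d\sigma/d|\sigma|$ under one prior and $m=-d\sigma/d|\sigma|$ under the other. Add one cell $(2N,\ell_1,0)$, and give all remaining cells intensity zero. Since $\lambda\in\{\ell_1,\ell_2\}$ and $K\ge2$, these arrays define laws in $\mathcal P_{1,K}$.

The three outcome counts in a cell are independent Poisson variables with means $t(1-\bar\pi\lambda)$ and $t\bar\pi\lambda(1\pm m)/2$. Consider a monomial of degree $i\le k_0$ in these means. Terms even in $m$ have the same expectation under both priors. The two prior expectations therefore differ by a combination of the integrals $\int t^i\lambda^k\,d\sigma$ with $1\le k\le i$, and all of these vanish.

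Expand the Poisson probabilities as power series in the three means. Summed over all counts, the absolute values of the terms of degree $i$ total $(2t)^i/i!$. The total variation distance between the two experiments is thus at most
$$
d'\sum_{i>k_0}\frac{(2b)^i}{i!}\le d'\sum_{i>k_0}3^{-i}\le\frac12 .
$$
The sum $\sum_jt_jm_j$ has mean $\pm d'\int t\,d\sigma$, of absolute value at least $cd'/b$. Its standard deviation is at most $b\sqrt{d'}$, which is negligible in comparison for large $D$. Since $2N\le T\le3N$, Lemma A.4 applies with $\vartheta=0$ and $\epsilon\asymp d'/(bN)\asymp D/(Nb^2)$. ∎

**Proof of Theorem 4.3.** The lower bound follows from (A.9), (A.10) and Lemma A.5(b), with $r\ge2\vee(1/\varepsilon)$. For the upper bound, use $\sum_jw_j\bar Y_j\in[-1,1]$. By (A.1) and Lemma A.2(b), applied to all occupied cells, its risk is $O(n^{-1/2}+d/n)$. ∎
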